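# Universally optimal clustering of trends and its critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods are available for clustering noisy curves, and it is commonly held that none of them dominates the others. We examine this view in the model that Jadhav et al. (2018) use for disease prevalence trends. There are $N$ curves expanded in $K$ basis functions, each with its own unknown variance, and the number and sizes of the clusters are arbitrary. We construct one procedure whose pairwise clustering error is asymptotically no larger than that of any method treating the curves symmetrically, uniformly over all configurations with a given separation. The competitor may be designed with knowledge of the true trends and variances, and the clusters may overlap heavily. For any fixed separation, such a procedure exists if and only if $K=o(\log^2N)$. It can be computed in polynomial time when $K\le(\log N)^{2-\epsilon}$. We also show that the true error of a given clustering can be estimated without labels if and only if $K=o(\log^3N)$. For both problems, the order of the critical separation is determined.

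## 1 Introduction

Clustering is a standard tool for finding curves that share a trend. Jadhav et al. (2018) apply it to the prevalence of 405 diseases, each observed over 14 years. Their problem is a demanding one. The number of clusters is unknown, a curve may form a cluster by itself, the variances differ, and there are many more curves than time points. They propose a fusion penalty and analyze it as the number of time points grows. They also make two general remarks: no clustering approach is observed to dominate, and with real data it is hard to tell which of several clusterings is more accurate.

Existing theory does not say whether these two difficulties are intrinsic. Some studies determine when a partition can be recovered exactly (Chen & Yang, 2021; Ndaoud, 2022; Even et al., 2024). Exact recovery needs a diverging separation, so these results do not rank methods when errors are unavoidable. Some studies allow overlap but take the number of components as given (Doss et al., 2023; Gassiat et al., 2023), which excludes a background of unrelated curves. Compound decision theory does give procedures that compete with every symmetric rule (Robbins, 1951; Hannan & Robbins, 1955; Greenshtein & Ritov, 2009; Liang & Han, 2025). It mainly concerns estimation, or decisions among finitely many known distributions, and its multivariate bounds carry powers of $\log N$ that grow with the dimension (Saha & Guntuboyina, 2020). It also does not address whether two unknown means are *equal*, which is a discontinuous target.

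Our goal is to determine exactly when a dominating clustering method exists. In the model of Section 2, the main answer is as follows.

> *Fix any separation $\Delta>0$, however small. There is a single procedure that asymptotically matches the best symmetric method at every configuration if and only if $K=o(\log^2N)$.*

This study goes beyond the literature in the following respects. The procedure attains the optimal error itself, up to an additive $o(1)$, with no condition on the number, sizes or spread of the clusters. The separation may even tend to zero. The dimension condition is necessary, and the critical separation jumps when it fails. Finally, we determine when the accuracy of competing clusterings can be assessed from the data. To our knowledge, neither threshold has been identified before. The tools borrowed from earlier work are credited where they are used.

## 2 The data model and the benchmark

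For $i=1,\dots,N$ we observe
$$Y_i=b_i\mathbf 1+B\beta_i+\sigma_i\epsilon_i\in\mathbb R^T,$$
where the $\epsilon_i$ are independent standard normal vectors. The known $T\times K$ basis matrix $B$ has centered, linearly independent columns. The levels $b_i$ are of no interest, and procedures use only the centered curves. Put $n=T-1$ and $\nu=n-2K$. In suitable orthonormal coordinates, the centered curves are
$$W_i=(X_i,U_i,V_i)\sim N\big((\theta_i,0,0),\sigma_i^2I_n\big)\quad\text{on }\mathbb R^K\times\mathbb R^K\times\mathbb R^\nu,$$
with $\|\theta_i-\theta_j\|=\|B(\beta_i-\beta_j)\|$. Denote this density by $\phi_i=\phi_{\theta_i,\sigma_i}$, and a generic point by $w=(x,u,v)$.

A *configuration* is $\xi=(\theta_i,\sigma_i)_{i\le N}$. Fix a known constant $\sigma_0\in(0,1]$. Let $\Xi(\Delta)$ be the set of all configurations with
$$\sigma_0\le\sigma_i\le1,\qquad \theta_i=\theta_j\ \text{ or }\ \|\theta_i-\theta_j\|\ge\Delta\quad\text{for all }i,j.$$
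A *cluster* $c$ is a maximal set of indices with a common mean $\mu_c$, and $p_c=|c|/N$.

Let $A_{ij}=1\{\theta_i=\theta_j\}$, and encode any other partition $\hat A$ in the same way. We use the clustering error of Jadhav et al., normalized so that it equals one minus the Rand index:
$$\mathrm{Err}(\hat A)=\operatorname{avg}_{i<j}|\hat A_{ij}-A_{ij}|,\qquad R(\hat A,\xi)=E_\xi\,\mathrm{Err}(\hat A).$$

Procedures may be randomized. A procedure is *symmetric* if permuting the input curves permutes its output accordingly, in distribution. Fusion penalties, K-means, hierarchical methods and mixture models are all symmetric, with any tuning that ignores the order of the curves. Define
$$R^*(\xi)=\inf_{\hat A\text{ symmetric}}R(\hat A,\xi),\qquad 
\mathrm{Reg}_N=\inf_{\hat A}\sup_{\xi\in\Xi(\Delta)}\{R(\hat A,\xi)-R^*(\xi)\}.$$
The first infimum is taken separately for each $\xi$. The benchmark therefore knows all trends, variances and cluster sizes, and lacks only their assignment to the observed curves. A procedure is *universally optimal* if its supremum above tends to zero. Tossing a coin between "one cluster" and "all singletons" shows that $\mathrm{Reg}_N\le1/2$.

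Limits are taken as $N\to\infty$, and $K,T,\Delta$ may depend on $N$. Throughout,
$$L=\log N,\qquad M=L+\sqrt{KL},\qquad \Delta_*=\sqrt M/L .$$

## 3 Methods

### 3.1 A local empirical Bayes approach

Define
$$f=\frac1N\sum_{j=1}^N\phi_j,\qquad a_c=\frac1N\sum_{j\in c}\phi_j,\qquad q_c=a_c/f .$$
Then $q_c(w)$ is the probability that a randomly chosen curve with data $w$ belongs to $c$. We estimate $q_c$ for the large clusters. Set
$$H=N^{1/10},\quad N_0=\lfloor N^{1/3}\rfloor,\quad S=(L\sqrt K)^{1/2},\quad \mathbb G=L^{-3}\mathbb Z^K,\quad \Sigma=\{\sigma_0e^{j/(nL)}:j\in\mathbb Z\}\cap[\sigma_0,1].$$

Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. For a resolution $r>0$, put
$$\psi(s)=\frac{\mathcal T_m(e^{(r^2-s)/M})}{\mathcal T_m(e^{r^2/M})},\qquad 
h(x,u)=\operatorname{clip}_{[-H,H]}\operatorname{Re}\psi\big(\|x\|^2-\|u\|^2+2\mathrm i\langle x,u\rangle\big).\tag{1}$$
Unless stated otherwise, $m=\lfloor L/100\rfloor$ and $r=\min(\Delta/5,L^{-1/5})$. For fixed $\Delta$ and large $N$, these choices do not depend on $\Delta$.

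The procedure has a parameter $\alpha\in(0,1)$. Shuffle the curves at random. Use the last $2N_0$ as two training samples of size $N_0$, with empirical means $\mathbb P_1$ and $\mathbb P_2$.

**Step 1 (centers).** The candidates are the points of $\mathbb G$ within distance $L$ of some $X_i$ in the first sample. Compute $\hat F(z)=\mathbb P_1h(x-z,u)$. Select a candidate maximizing $\hat F$, provided that $\hat F\ge2\alpha$ there, and delete all candidates within $2r$ of it. Repeat, for at most $1/\alpha$ rounds. Steps 2 and 3 are carried out for each selected $z$.

**Step 2 (numerator).** Let $\Omega=\sqrt n\,L^{1/4}$, and let $\varphi$ be the characteristic function of $\frac12\log\chi^2_\nu$. Put
$$\Lambda(y)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\Big(1-\frac{|t|}{\Omega}\Big)\frac{e^{\mathrm ity}}{\varphi(t)}\,dt,\qquad
\hat a=\int_{\log\sigma_0-1}^{1}\mathbb P_2\big[h(x-z,u)\Lambda(\log\|v\|-y)\big]\,\phi_{z,e^y}\,dy .\tag{2}$$

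**Step 3 (denominator).** Define
$$D_z=\{w:\|x-z\|^2-\|u\|^2\le S/2,\ \|x-z\|\le L\},\qquad \rho=|\Sigma|^{-1}\sum_{\varsigma\in\Sigma}\phi_{z,\varsigma},$$
$$\mathcal F=\rho/L+\operatorname{conv}\big(\{0\}\cup\{\min(\phi_{\theta,\varsigma},H\rho):\theta\in\mathbb G,\ \|\theta-z\|\le L,\ \varsigma\in\Sigma\}\big).\tag{3}$$
Let $\hat f$ maximize $\mathbb P_2[1_{D_z}\log g]-\int_{D_z}g$ over $g\in\mathcal F$, to within $1/L$. Set
$$\hat q_z=1_{D_z}\operatorname{clip}_{[0,1]}(\hat a/\hat f).$$

**Step 4 (partition).** Let $\hat P_{ij}=\min\{1,\sum_z\hat q_z(W_i)\hat q_z(W_j)\}$. Return a partition minimizing $\operatorname{avg}_{i<j}\hat A_{ij}(1-2\hat P_{ij})$.

**Rationale.** The mean of $h(X_i-z,U_i)$ is close to one if $\theta_i=z$, and close to zero if $\|\theta_i-z\|\ge r$. Step 1 can therefore distinguish a true cluster from a cloud of similar but unequal trends. The residual $U_i$ acts as imaginary noise and cancels the unknown variance, following Stefanski (1989). Chebyshev polynomials of exponentials are used by Carpentier et al. (2021) for one-sided contamination. Step 2 uses a deconvolution kernel (Stefanski & Carroll, 1990).

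Step 3 estimates $f$ only near a center. Curves whose mean is at squared distance much more than $\sqrt K$ can be screened out by a norm, a fact also used by Diakonikolas et al. (2025). The remaining curves have likelihood ratios of size about $e^{O(\sqrt K)}$, which is $N^{o(1)}$ when $K=o(L^2)$. The same scale arises in learning convex sets under Gaussian measure (Klivans et al., 2008). Some distant curves survive the screen. They do no harm, because likelihood maximization over a convex class is robust in total variation (cf. van de Geer, 2000; Baraud & Birgé, 2018). Step 4 is the decision rule of Binder (1978).

### 3.2 Computation

Suppose $K\le L^{2-\epsilon}$ for a fixed $\epsilon\in(0,1)$. Three changes give a polynomial-time version.

(i) Split the $K$ coordinates into at most $\lceil L^{1-\epsilon/2}\rceil$ blocks, each of at most that size. In each block, form the candidates and $\hat F$ as in Step 1, with the block size in place of $K$ and resolution $r_0=L^{-1/2}\log L$. Among the candidates with $\hat F\ge\alpha/2$, keep a maximal set with pairwise distances above $2r_0$, stopping at $4/\alpha$ points. Then run Step 1 on all concatenations of the kept points. In this run and in Step 2, use $r=1/\log L$ and $m=\lceil\sqrt M\log^2L\rceil$.

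(ii) Let $\Phi$ be the vector of orthonormal Hermite polynomials on $\mathbb R^K$ of degree at most $d=\lceil S/\sigma_0^2\rceil$, and let $\Phi_\varsigma=\Phi((x-z)/\varsigma)$. Replace (3) by
$$\mathcal F=\Big\{\rho/L+\sum_{\varsigma\in\Sigma}(\Phi_\varsigma'\Gamma_\varsigma\Phi_\varsigma)\,\phi_{z,\varsigma}:\ \Gamma_\varsigma\succeq0,\ \sum_\varsigma\operatorname{tr}\Gamma_\varsigma\le1\Big\}.\tag{4}$$
Such models for nonnegative functions are studied by Marteau-Ferey et al. (2020).

(iii) In Step 4, round each $\hat q_z(W_i)$ down to a multiple of $\alpha^2$. The curves then have at most $J_\alpha$ types, with $J_\alpha$ depending only on $\alpha$. Search over partitions made of singletons and at most $1/\alpha$ groups, where the count of each type in each group is a multiple of $\lceil\alpha^2N/J_\alpha\rceil$.

**Tuning parameter selection.** The kernel (1) can also be used to tune or compare other methods. Take $m=\lfloor L/100\rfloor$ and $r=\Delta/\sqrt2$. For a partition $A'$, define
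$$\widehat{\mathrm{Err}}(A')=\operatorname{avg}_{i<j}\Big[A'_{ij}+(1-2A'_{ij})\,h\Big(\frac{X_i-X_j}{\sqrt2},\frac{U_i-U_j}{\sqrt2}\Big)\Big].\tag{5}$$
As in Jadhav et al., candidate partitions can be fitted on the odd time points. They are then scored by (5) on the even ones, with $T$, $B$ and $\Delta$ referring to the even points. This criterion estimates the clustering error itself.

## 4 Analysis of the regret

Table 1 summarizes the results. The formal statements and proofs are in the appendices.

*Table 1: Minimax regret, for $T>3K$ and $\log T=o(L)$.*

| Dimension | Separation | $\mathrm{Reg}_N$ | Theorem |
|---|---|---|---|
| $K=o(L^2)$ | $\Delta/\Delta_*\to\infty$ | $\to0$ | 1 |
| any | $\Delta/\Delta_*\to0$ | $\to1/2$ | 5 |
| any | $\Delta^2/\sqrt K\to\infty$ | $\to0$ | 1 |
| $L^2=O(K)$ | $\Delta^2=O(\sqrt K)$ | bounded away from $0$ | 4 |
| $L^2=o(K)$ | $\Delta^2=o(\sqrt K)$ | $\to1/2$ | 4 |

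Since $\Delta_*^2=1/L+\sqrt{K/L^3}$, the first and fourth rows give the equivalence stated in Section 1. If $K/L^2$ does not tend to zero, the fourth row applies along a subsequence.

Exact recovery of arbitrary partitions requires $\Delta$ of order $\sqrt M$ (Even et al., 2024). Below the critical dimension, universal optimality thus becomes possible at a separation smaller by the factor $\log N$. At $K\asymp L^2$, the critical value of $\Delta^2$ jumps from $O(L^{-1/2})$ to order $L$.

By Theorems 3 and 5, the critical separation for estimating the clustering error is $\Delta_*$ in every dimension. For fixed $\Delta$, uniformly consistent estimation is possible exactly when $K=o(L^3)$. Hence for $L^2\ll K\ll L^3$ no method dominates, although the data can still identify a nearly best member of a given list of partitions.

## 5 Discussion

In this model, a dominating clustering method exists for every fixed number of basis functions, and for any number that is $o(\log^2N)$. The proof also shows that $\hat P_{ij}$ estimates the benchmark's own probability that curves $i$ and $j$ share a trend.

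The results have limitations. They are asymptotic, and the constants are far too conservative for a few hundred curves, so no claim is made about numerical performance. The errors are Gaussian and independent, and the variances lie between known bounds. The pairwise loss gives vanishing weight to clusters of size $o(N)$, although such clusters collectively affect the optimal rule. Two questions remain open: the limiting regret when $K=o(L^2)$ and $\Delta\asymp\Delta_*$, and polynomial-time computation over the whole range $K=o(L^2)$.

## Appendix I: Statistical properties

We use the following assumptions.

- **(A1)** $T>3K$ and $\log T=o(L)$.
- **(A2)** $K=o(L^2)$.
- **(A3)** $\Delta/\Delta_*\to\infty$.

Under (A1) and (A2) we have $\nu\ge n/3$, $|\Sigma|=N^{o(1)}$, $S/\sqrt K\to\infty$ and $S/L\to0$. The parameter $\alpha$ is fixed until the end of the proof of Theorem 1. All $o(1)$ terms are uniform over $\Xi(\Delta)$.

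Four elementary facts are used repeatedly.

**(F1)** For $\sigma,\sigma'\in[\sigma_0/e,e]$,
$$\mathrm{KL}(\phi_{\theta,\sigma}\|\phi_{\theta',\sigma'})\le C\{\|\theta-\theta'\|^2+n\log^2(\sigma/\sigma')\}.$$
Pinsker's inequality converts this into an $L^1$ bound.

**(F2)** For densities $g,g'$ and $y>1$, we have $\int_{\{g>yg'\}}g\le\{\mathrm{KL}(g\|g')+1\}/\log y$. This is Markov's inequality, since the negative part of $\log(g/g')$ has $g$-mean at most one.

**(F3)** Under $\phi_{\theta,\sigma}$ with $\sigma\le1$, the statistic $\|x-z\|^2-\|u\|^2$ has mean $s=\|\theta-z\|^2$ and variance at most $4s+4K$. Under (A2), it follows that $\int_{D_z}\phi_{\theta,\sigma}$ is $1-o(1)$ if $s\le1$, and $o(1)$ if $s>S$.

**(F4)** If $0\le a\le f$, $a'\in\mathbb R$ and $f,f'>0$, then
$$f\,|a/f-\operatorname{clip}_{[0,1]}(a'/f')|\le|f-f'|+|f'a/f-a'|\le2|f-f'|+|a-a'| .$$

**Lemma 1 (Kernel).** *Let $1\le m\le L/100$ and $r>0$.*

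*(a) We have $0<\psi\le1$ on $[0,r^2]$ and $|\psi|\le2e^{-mr\sqrt{2/M}}$ on $[r^2,\infty)$. Also $\psi(s)\ge1-m^2s/M$ for $s\ge0$.*

*(b) If $X\sim N(\theta,\sigma^2I_K)$ and $U\sim N(0,\sigma^2I_K)$ are independent and $\sigma\le1$, then $|Eh(X,U)-\psi(\|\theta\|^2)|\le N^{-1/20}$.*

*Proof.* Write $\psi(s)=\Pi(e^{-s/M})$, where $\Pi(y)=\mathcal T_m(y/y_0)/\mathcal T_m(1/y_0)$ and $y_0=e^{-r^2/M}$. The first two bounds hold because $|\mathcal T_m|\le1$ on $[-1,1]$, $\mathcal T_m(\cosh t)=\cosh mt$, and $\cosh t\le e^{t^2/2}$. Since $|\Pi|\le1$ on $[-1,1]$, Markov's polynomial inequality gives $|\Pi'|\le m^2$ there. This gives the third bound.

For (b), let $Z=\sum_{k\le K}(X_k+\mathrm iU_k)^2$ and $0\le\tau\le m/M\le1/100$. Since $M^2\ge KL$,
$$E|e^{-\tau Z}|^2=Ee^{-2\tau\|X\|^2}\,Ee^{2\tau\|U\|^2}\le(1-16\tau^2)^{-K/2}\le e^{16m^2/L}.$$
The law of $X-\theta+\mathrm iU$ is invariant under multiplication by $e^{\mathrm it}$. The mean value property of entire functions therefore gives $Ee^{-\tau Z}=e^{-\tau\|\theta\|^2}$. Hence $E\psi(Z)=\psi(\|\theta\|^2)$.

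If $t_j$ are the zeros of $\mathcal T_m$, then $\Pi(y)=\prod(y-y_0t_j)/\prod(1-y_0t_j)$. Pair opposite zeros. The absolute coefficients of the numerator sum to at most $2^{m/2}$, and the denominator is at least $\prod(1-t_j)=2^{1-m}$. So the absolute coefficients of $\Pi$ sum to at most $3^m$, and
$$E|\psi(Z)|^2\le9^me^{16m^2/L}\le N^{1/20}.$$
Clipping changes the mean by at most $N^{1/20}/H=N^{-1/20}$. ∎

In the next two lemmas, the training samples are taken to be i.i.d. from $f$. This is justified in the proof of Theorem 1.

**Lemma 2 (Centers).** *Assume (A1)–(A3). With probability $1-o(1)$, the selected points correspond one-to-one to a set of clusters that includes all clusters with $p_c\ge3\alpha$ and none with $p_c<\alpha$. If $z$ corresponds to $c$, then*
$$\|z-\mu_c\|\le r,\qquad \max_j\Big|\int h(x-z,u)\phi_j-1\{j\in c\}\Big|=o(1).\tag{6}$$

*Proof.* With probability $1-o(1)$, every training $X_i$ is within $L/2$ of its mean, and every cluster with $p_c\ge\alpha$ is represented in the first sample. Two properties then hold.

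- (C1) The candidates lie in a deterministic set of size $e^{O(L^3)}$. One can take the grid points within $2L$ of some $\theta_j$.
- (C2) For each $c$ with $p_c\ge\alpha$, some candidate $z_c$ has $m^2\|z_c-\mu_c\|^2/M=o(1)$. One can take the nearest grid point, which is within $L^{-2}$.

By (A3), $mr/\sqrt M\to\infty$, so $\psi=o(1)$ on $[r^2,\infty)$. For fixed $z$, Hoeffding's inequality gives
$$P(|\hat F(z)-E\hat F(z)|>N^{-1/20})\le2\exp(-N^{1/30}/4).$$
Combine this with (C1) and Lemma 1. Uniformly over the candidates,
$$\hat F(z)=p_c\,\psi(\|z-\mu_c\|^2)+o(1)\quad\text{if }\|z-\mu_c\|\le r,$$
and $\hat F(z)=o(1)$ if no center is within $r$.

A selected point $z$ is therefore within $r$ of some $\mu_c$ with $p_c\ge\alpha$. Since $\Delta\ge5r$, the deletion removes every candidate within $r$ of $\mu_c$, and none within $r$ of another center. In particular, $z_c$ remains available until $c$ is selected, and $\hat F(z_c)=p_c-o(1)$. So every cluster with $p_c\ge3\alpha$ is selected. Moreover, $\hat F(z)\ge\hat F(z_c)$ forces $\psi(\|z-\mu_c\|^2)=1-o(1)$. Lemma 1 now gives (6). ∎

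**Lemma 3 (Membership probabilities).** *Assume (A1) and (A2). Let $z$ be a fixed point satisfying (6), with $r\to0$. Then $E\int|\hat q_z-q_c|f=o(1)$.*

*Proof.* Write $D=D_z$. By (F3), $\int_{D^c}q_cf=\int_{D^c}a_c=o(1)$. By (F4), it suffices to prove
$$E\|\hat a-a_c\|_1=o(1)\qquad\text{and}\qquad E\int_D|\hat f-f|=o(1).$$

*Numerator.* The product formula for the gamma function gives
$$|\varphi(t)|^{-2}=\prod_{j\ge0}\Big(1+\frac{t^2}{(\nu+2j)^2}\Big)\le e^{2t^2/\nu}.$$
Thus $\|\Lambda\|_\infty\le\Omega e^{3\sqrt L}=N^{o(1)}$. For each $y$, the empirical mean in (2) has standard deviation at most $H\|\Lambda\|_\infty/\sqrt{N_0}=o(1)$.

Let $\kappa$ be defined like $\Lambda$, but without the division by $\varphi$. This is the Fejér probability density with scale $1/\Omega$. Under $\phi_j$, the variable $v$ is independent of $(x,u)$, and $\Lambda(\log\|v\|-y)$ has mean $\kappa(\log\sigma_j-y)$. By (6), $\hat a$ is therefore within $o(1)$, in expected $L^1$ distance, of
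$$\frac1N\sum_{j\in c}\int_{\log\sigma_0-1}^1\kappa(\log\sigma_j-y)\,\phi_{z,e^y}\,dy .$$
The kernel puts mass $1-o(1)$ on $|y-\log\sigma_j|\le n^{-1/2}L^{-1/8}$. For such $y$, (F1) gives $\|\phi_{z,e^y}-\phi_j\|_1=o(1)$. This proves the first claim.

*Denominator.* For a class $\mathcal H$, let $\mathrm{Rad}(\mathcal H)=E\sup_{g\in\mathcal H}N_0^{-1}\sum_i\varepsilon_ig(W_i)$, where the $\varepsilon_i$ are independent random signs. We use three standard bounds (Shalev-Shwartz & Ben-David, 2014, Ch. 26). The expected one-sided uniform deviation of empirical means is at most $2\,\mathrm{Rad}$. Applying $\lambda$-Lipschitz maps pointwise multiplies $\mathrm{Rad}$ by at most $\lambda$. The convex hull of $J$ functions bounded by $H$ has $\mathrm{Rad}\le H\sqrt{2\log J/N_0}$.

The class $\mathcal F$ has the following properties.

- (D1) It is convex, and its members satisfy $g\ge\rho/L$ and $\int g\le2$.
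- (D2) $\mathrm{Rad}\{1_Dg/\rho:g\in\mathcal F\}=o(1/L)$.
- (D3) Some nonrandom $g_0\in\mathcal F$ has $\int_D|g_0-f|=o(1)$.

Property (D1) is clear, and (D2) follows from the convex hull bound with $\log J=O(L^3)$. For (D3), discard from $f$ the terms with $\|\theta_j-z\|^2>S$. By (F3), this costs $o(1)$ on $D$. Round each remaining $(\theta_j,\sigma_j)$ to a point $(\theta,\varsigma)\in\mathbb G\times\Sigma$, which costs $o(1)$ by (F1). Finally, $H\rho\ge(H/|\Sigma|)\phi_{z,\varsigma}$. By (F1) and (F2), truncating $\phi_{\theta,\varsigma}$ at $H\rho$ costs $O(S/L)$.

Now let $\eta_g=1_D(g_0-g)/(g_0+g)\in[-1,1]$. Compare the objective at $\hat f$ and at $(\hat f+g_0)/2$, and use $\log y\ge1-1/y$. This gives
$$\mathbb P_2\,\eta_{\hat f}\le\tfrac12\int_D(g_0-\hat f)+1/L.$$
Consequently,
$$\frac12\int_D\frac{(g_0-\hat f)^2}{g_0+\hat f}
=\int\eta_{\hat f}\,g_0-\frac12\int_D(g_0-\hat f)
\le\int_D|g_0-f|+\sup_{g\in\mathcal F}\Big(\int\eta_gf-\mathbb P_2\eta_g\Big)+\frac1L .$$
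As a function of $g/\rho\ge1/L$, the value $\eta_g$ is $(L/2)$-Lipschitz. By (D2), the supremum has mean $o(1)$. The Cauchy–Schwarz inequality, (D1) and (D3) give the second claim. ∎

After the shuffle, $W_i\sim\phi_{\pi(i)}$ for a uniform permutation $\pi$. A competitor that knows $\xi$ can use the other curves to reason by elimination about curves 1 and 2. The next lemma shows that this gains nothing. Its last step adapts the "clones" argument of Feldman et al. (2021).

**Lemma 4 (The oracle posterior).** *Assume (A1) and (A2). Uniformly over clusters $c$,*
$$E\big|P(\pi(1),\pi(2)\in c\mid W_1,\dots,W_N)-q_c(W_1)q_c(W_2)\big|=o(1).$$

*Proof.* For $k\ne l$, let $Q_{kl}=Q_{lk}$ be the density of $(W_3,\dots,W_N)$ given $\pi(1)=k$ and $\pi(2)=l$. Let $Q_{kk}$ be any density. Put
$$F'=N^{-2}\sum_{k,l}\phi_k\otimes\phi_l\otimes Q_{kl},$$
and let $a'$ be the same sum restricted to $k,l\in c$. These differ by at most $2/N$ in $L^1$ from the denominator and numerator of the posterior probability. By (F4), it suffices to bound $\int|a'-q_c(w_1)q_c(w_2)F'|$.

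Draw $W\sim f$. Given $W$, draw $k$ and $k'$ independently with probabilities $\omega_j(W)=\phi_j(W)/(Nf(W))$. Each of $(k,W)$ and $(k',W)$ consists of a uniform index and an observation from its density. Let $(l,l')$ be an independent copy of $(k,k')$. Since $q_c=\sum_{j\in c}\omega_j$,
$$\int|a'-q_c(w_1)q_c(w_2)F'|\le E\big[1\{k',l'\in c\}\,\|Q_{k'l'}-Q_{kl}\|_1\big].\tag{7}$$

Let $\varsigma(j)$ be the largest element of $\Sigma$ not exceeding $\sigma_j$. Call $(k,k')$ *good* if $k'\in c$ and

1. at least $\sqrt N$ indices $j\in c$ have $\varsigma(j)=\varsigma(k')$;
2. $\|\theta_k-\mu_c\|^2\le S$;
3. $n\log^2(\sigma_k/\sigma_{k'})\le S$.

The event that $k'\in c$ but the pair is not good has probability $o(1)$. Condition 1 contributes at most $|\Sigma|/\sqrt N$. For condition 2, split according to whether $W\in D_{\mu_c}$ and apply (F3). For condition 3, note that $\log(\|V\|/\sqrt\nu)$ is within $O_P(n^{-1/2})$ of both $\log\sigma_k$ and $\log\sigma_{k'}$, and that $S\to\infty$.

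The sets $\{k,k'\}$ and $\{l,l'\}$ meet with probability at most $4/N$. By the triangle inequality through $Q_{k'l}$, it remains to show that $\|Q_{kl}-Q_{k'l}\|_1=o(1)$ when $(k,k')$ is good and $k,k',l$ are distinct.

Let $Q[g]$ be the law of the following independent draws, in random order: one from $g$, and one from each $\phi_j$ with $j\notin\{k,k',l\}$. Then $Q_{k'l}=Q[\phi_k]$ and $Q_{kl}=Q[\phi_{k'}]$. Put $\phi_\circ=\phi_{\mu_c,\varsigma(k')}$, and let $g$ be $\phi_k$ or $\phi_{k'}$. By (F1), $\mathrm{KL}(g\|\phi_\circ)=O(S)$.

Every index in condition 1 satisfies $\phi_j\ge(\varsigma(j)/\sigma_j)^n\phi_\circ\ge\phi_\circ/2$. Its draw can thus be generated by a fair coin that, on heads, produces a "clone" from $\phi_\circ$. Reveal the coins, and the positions and values of all draws other than the clones and the draw from $g$. This can only increase the distance between $Q[g]$ and $Q[\phi_\circ]$, and the revealed information has the same law in both cases.

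With probability $1-o(1)$, the number $J$ of remaining positions is at least $\sqrt N/4$. On them, the likelihood ratio is $J^{-1}\sum_i(g/\phi_\circ)(w_i)$. Split $g/\phi_\circ$ according to whether it exceeds $H$. Under $\phi_\circ$, the lower part has variance at most $H$, and the upper part has mean $O(S/L)$ by (F2). Hence
$$\|Q[g]-Q[\phi_\circ]\|_1\le(4H/\sqrt N)^{1/2}+O(S/L)+o(1)=o(1).$$
So (7) is $o(1)$. ∎

**Theorem 1 (Universal optimality).** *(a) Under (A1)–(A3), the procedure of Section 3.1 satisfies*
$$\limsup_{N\to\infty}\sup_{\xi\in\Xi(\Delta)}\{R(\hat A,\xi)-R^*(\xi)\}\le8\alpha .$$
*It is universally optimal if $\alpha=\alpha_N\to0$ sufficiently slowly.*

*(b) If $T>2K$ and $\Delta^2/\sqrt K\to\infty$, some procedure has $\sup_{\xi\in\Xi(\Delta)}R(\hat A,\xi)\to0$.*

*Proof.* (a) Let $P_{ij}=P(\theta_{\pi(i)}=\theta_{\pi(j)}\mid W_1,\dots,W_N)$. Shuffling does not change the risk of a symmetric procedure. So for every such procedure $A'$, and for $\hat A$,
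$$R(A',\xi)=E\operatorname{avg}_{i<j}\{P_{ij}+A'_{ij}(1-2P_{ij})\}.$$
The minimization in Step 4 then gives
$$R(\hat A,\xi)-R^*(\xi)\le2E\operatorname{avg}_{i<j}|\hat P_{ij}-P_{ij}|=2E|\hat P_{12}-P_{12}|+o(1),\tag{8}$$
because a fraction $o(1)$ of the pairs involve a training curve.

Put $\bar P_{12}=\sum_{c:\,p_c\ge\alpha}q_c(W_1)q_c(W_2)\le1$. This sum has at most $1/\alpha$ terms. Curves 1 and 2 lie together in a cluster with $p_c<\alpha$ with probability at most $\sum_{p_c<\alpha}p_c^2\le\alpha$. By Lemma 4,
$$E|P_{12}-\bar P_{12}|\le\alpha+o(1).$$

The variable $|\hat P_{12}-\bar P_{12}|$ is at most one and involves only $2N_0+2$ curves. Sampling these with replacement changes their law by $O(N_0^2/N)=o(1)$ in total variation, and makes them i.i.d. from $f$. Apply Lemma 2, and then Lemma 3 conditionally on the first sample. The selected clusters contribute $o(1)$ to $E|\hat P_{12}-\bar P_{12}|$. The others contribute at most $\sum_{p_c<3\alpha}p_c^2\le3\alpha$. Substitution in (8) gives the bound $8\alpha$, and a diagonal argument gives $\alpha_N$.

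(b) Let $\tilde A_{ij}$ be the indicator of $\|X_i-X_j\|^2-\|U_i-U_j\|^2\le\Delta^2/2$. By the moment bounds in (F3), each entry is wrong with probability $O(\Delta^{-2}+K\Delta^{-4})=o(1)$. The partition nearest to $\tilde A$ in Hamming distance has at most twice its error. ∎

**Theorem 2 (Polynomial time).** *Assume (A1), $K\le L^{2-\epsilon}$ and $\Delta\ge5/\log L$. If $\alpha_N\to0$ sufficiently slowly, the procedure of Section 3.2 is universally optimal and runs in time polynomial in $N$.*

Time is counted in real arithmetic operations, with integrals in at most two variables evaluated by quadrature.

*Proof.* We check the three changes for fixed $\alpha$.

(i) Each block has $N^{1/3+o(1)}$ candidates, and its value of $M$ is at most $2L$. Lemma 1 and the concentration argument of Lemma 2 apply simultaneously to all blocks. They show that $\hat F(z)$ is at most $o(1)$ plus the fraction of projected means within $r_0$ of $z$. They also show that $\hat F\ge p_c-o(1)$ at the grid point nearest to the projection of $\mu_c$, whenever $p_c\ge\alpha$.

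The balls of radius $r_0$ around the kept points are disjoint, so the cap $4/\alpha$ is not reached. Each such projection is therefore within $3r_0$ of a kept point. There are at most $(4/\alpha)^{\lceil L^{1-\epsilon/2}\rceil}=N^{o(1)}$ concatenations, and one of them has squared distance $O(L^{-\epsilon/2}\log^2L)$ from $\mu_c$. Since $m^2/M=O(\log^4L)$, (C2) holds. Property (C1) holds with a product of blockwise sets. Finally, $mr/\sqrt M\ge\log L$, $\Delta\ge5r$, and $m\le L/100$ for large $N$. Lemma 2 follows as before.

(ii) We verify (D1)–(D3) for the class (4). Property (D1) follows from orthonormality. For $\|y\|\le L/\sigma_0$, Mehler's formula with parameter $L^{-2}$ gives
$$L^{-2d}\|\Phi(y)\|^2\le(1-L^{-4})^{-K/2}\exp\{\|y\|^2/(L^2+1)\}=O(1).$$
Since $d=O(L^{1-\epsilon/4})$, both $L^{2d}$ and the length of $\Phi$, which is at most $(K+1)^d$, are $N^{o(1)}$. Also $\phi_{z,\varsigma}\le|\Sigma|\rho$. On $D_z$, the value $g/\rho-1/L$ is thus the inner product of $(\Gamma_\varsigma)$, which has Euclidean norm at most one, with a vector of norm $N^{o(1)}$. By the Cauchy–Schwarz inequality, the complexity in (D2) is at most $N^{o(1)}/\sqrt{N_0}$.

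For (D3), discard distant terms and round $\sigma_j$ as before. For a remaining term, put $t=(\theta_j-z)/\varsigma$ and $y=(x-z)/\varsigma$. Then
$$\phi_{\theta_j,\varsigma}=\zeta(y)^2\phi_{z,\varsigma},\qquad \zeta(y)=e^{\langle t,y\rangle/2-\|t\|^2/4}.$$
The function $\zeta$ has unit norm under the standard normal law. By the Hermite generating function, its squared norm in degree $k$ is the Poisson probability of $k$ with mean $\|t\|^2/4\le d/4$. Truncating $\zeta$ at degree $d\to\infty$ therefore changes it by $o(1)$ in $L^2$, and changes $\zeta^2\phi_{z,\varsigma}$ by $o(1)$ in $L^1$. Averaging the resulting rank-one terms gives $g_0$. So Lemma 3 holds.

Step 3 is now a concave program whose dimension and Lipschitz constant are $N^{o(1)}$. Projected gradient ascent reaches accuracy $1/L$ in polynomial time. The integrals over $D_z$ reduce to explicit spherical moments and integrals over the two radii $\|x-z\|$ and $\|u\|$.

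(iii) Rounding changes each $\hat P_{ij}$ by at most $2\alpha$. In any partition, dissolving the groups smaller than $\alpha N$ changes at most a fraction $\alpha$ of the pairs. Rounding down the type counts in the other groups creates at most $\alpha N$ further singletons. The restricted search is therefore optimal to within $O(\alpha)$. Its objective depends only on the table of type counts, and the number of tables is bounded in terms of $\alpha$.

Thus (8) holds with an extra term $O(\alpha)$. The exponent of the running time does not depend on $\alpha$, so a diagonal argument completes the proof. ∎

**Theorem 3 (Estimation of the clustering error).** *Let $T>2K$, $L\ge100$ and $\xi\in\Xi(\Delta)$. Let $\mathcal A$ be a list of $J$ partitions, independent of the data used in (5). With probability at least $1-2J\exp(-N^{7/10}/8)$,*
$$\max_{A'\in\mathcal A}|\widehat{\mathrm{Err}}(A')-\mathrm{Err}(A')|\le2e^{-\Delta/(200\Delta_*)}+2N^{-1/20}.$$

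*Proof.* We have $\mathrm{Err}(A')=\operatorname{avg}_{i<j}\{A'_{ij}+(1-2A'_{ij})A_{ij}\}$. Both arguments of $h$ in (5) have coordinate variance $(\sigma_i^2+\sigma_j^2)/2\le1$. By Lemma 1 and $m\ge L/200$, the bias is at most $2e^{-\Delta/(200\Delta_*)}+N^{-1/20}$.

Changing one curve changes (5) by at most $4H/N$. By McDiarmid's inequality, a deviation above $t$ has probability at most $2\exp\{-Nt^2/(8H^2)\}$. Take $t=N^{-1/20}$ and sum over $\mathcal A$. ∎

## Appendix II: Limits for all methods

The lower bounds hold already with $\sigma_i\equiv1$. The residual coordinates then carry no information, so we consider only the $X_i$. Each proof draws the $\theta_i$ independently from a prior under which $\xi\in\Xi(\Delta)$ with probability $1-o(1)$. As losses are bounded, the worst case over $\Xi(\Delta)$ is at least the prior average minus $o(1)$.

Let $g_s$ be the density of $N(0,(1+s/K)I_K)$. It is the law of $X_i$ when $\theta_i\sim N(0,(s/K)I_K)$. We use the standard bound $P(\chi^2_K\le K/2)\le e^{-K/16}$.

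**Theorem 4 (Critical dimension).** *Let $K\ge48L$ and $s=2\Delta^2+100L$. Then*
$$\mathrm{Reg}_N\ge\tfrac12\Big(1-\sqrt{1-e^{-s^2/(4K)}}\Big)-o(1).$$
*The regret is thus bounded away from zero if $L^2+\Delta^4=O(K)$, and tends to $1/2$ if $L^2+\Delta^4=o(K)$.*

*Proof.* Let $\theta_i=0$ with probability $2^{-1/2}$, and otherwise let $\theta_i\sim N(0,(s/K)I_K)$. With probability at least $1-N^2e^{-K/16}\ge1-1/N$, distinct means are at squared distance at least $s/2\ge\Delta^2$. On this event, consider the rule that assigns each curve to the nearest of the distinct means. It is symmetric and errs with probability at most $N^2e^{-s/16}=o(1)$. Hence $R^*(\xi)=o(1)$.

Under the prior, $P(A_{12}=1)=1/2$, and the other curves are independent of $(A_{12},X_1,X_2)$. Given $A_{12}=1$, the pair has density $g_0\otimes g_0$. Given $A_{12}=0$, its density is a mixture of $g_0\otimes g_s$, $g_s\otimes g_0$ and $g_s\otimes g_s$. The total variation distance between these two laws is at most
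$$\mathrm{TV}(g_0^{\otimes2},g_s^{\otimes2})\le\sqrt{1-\mathsf a^2},$$
where $\mathsf a$ is the Hellinger affinity. With $y=s/K$,
$$\mathsf a^2=\Big(1+\frac{y^2}{4(1+y)}\Big)^{-K}\ge e^{-s^2/(4K)}.$$
Every procedure therefore errs on each pair with probability at least $\frac12(1-\sqrt{1-e^{-s^2/(4K)}})$. ∎

Let $\bar A=\operatorname{avg}_{i<j}A_{ij}$. This is the clustering error of the partition into singletons. Define
$$\mathrm{Est}_N=\inf_{\hat\tau}\sup_{\xi\in\Xi(\Delta)}E_\xi|\hat\tau-\bar A|.$$

**Theorem 5 (Critical separation).** *(a) If $\Delta/\Delta_*\to0$, then $\mathrm{Reg}_N\to1/2$ and $\mathrm{Est}_N\to1/2$.*

*(b) If $K\ge48L$ and $\Delta=O(\Delta_*)$, then $\liminf\mathrm{Est}_N>0$.*

*Proof.* We construct priors $G_0,G_1$ whose marginal densities for one observation satisfy $\|f_0-f_1\|_1=O(N^{-2})$. The two samples are then at total variation distance $o(1)$. For any estimator $\hat\tau\in[0,1]$,
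$$E_0|\hat\tau-\bar A|+E_1|\hat\tau-\bar A|\ge E_0\bar A-E_1\bar A-o(1).\tag{9}$$

In case (a), we will have $E_0\bar A\to1$ and $E_1\bar A\to0$. Then (9) gives the claim on $\mathrm{Est}_N$, the upper bound being attained by $\hat\tau=1/2$. It also gives the claim on $\mathrm{Reg}_N$, because
$$\mathrm{Err}(\hat A)\ge|\operatorname{avg}_{i<j}\hat A_{ij}-\bar A|,\qquad R^*(\xi)\le\min(\bar A,1-\bar A).$$

By passing to subsequences, it is enough to treat two cases. They adapt the moment matching of Lepski et al. (1999) and the Fourier matching of Cai & Jin (2010).

*Case 1: $K\ge48L$.* Put $b=\sqrt{KL}$, $d=2\Delta^2$ and $m=\lceil6L\rceil$. Then $m^2d/b=O(\Delta^2/\Delta_*^2)$. Let $s_0,\dots,s_m$ be the extremal points of the degree-$m$ Chebyshev polynomial of $[d,b]$. Let $\ell_j$ be the Lagrange weights for which $\Pi(0)=\sum\ell_j\Pi(s_j)$ whenever $\deg\Pi\le m$. They sum to one and alternate in sign. Applying the identity to the Chebyshev polynomial gives
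$$\sum_j|\ell_j|=\mathcal T_m\Big(\frac{b+d}{b-d}\Big)=\cosh\big(2m\operatorname{artanh}\sqrt{d/b}\big).$$
This tends to one in case (a) and is bounded in case (b).

Write $\delta_s$ for a point mass. The probability measures
$$\lambda_0\propto\delta_0+\sum_j\ell_j^-\delta_{s_j},\qquad \lambda_1\propto\sum_j\ell_j^+\delta_{s_j}$$
share their first $m$ moments, and $\lambda_0\{0\}=2/(1+\sum|\ell_j|)$. Under $G_k$, draw $s\sim\lambda_k$ and then $\theta\sim N(0,(s/K)I_K)$. As in Theorem 4, $\xi\in\Xi(\Delta)$ with probability at least $1-1/N$. Also $E_0\bar A=\lambda_0\{0\}^2$ and $E_1\bar A=0$.

A Gaussian integral gives
$$\int g_sg_{s'}/g_0=(1-ss'/K^2)^{-K/2}=\sum_jc_j(ss')^j,\qquad c_j\ge0.$$
Therefore
$$\|f_0-f_1\|_1^2\le\int\frac{(f_0-f_1)^2}{g_0}\le\sum_{j>m}c_jb^{2j}\le4^{-m}(1-4L/K)^{-K/2}\le4^{-m}e^{4L}\le N^{-4}.$$
This proves (b), and (a) in this case.

*Case 2: $K<48L$ and $\Delta/\Delta_*\to0$.* Here $\Delta\sqrt L\to0$. Both priors will be supported on the multiples of $\Delta$ along the first coordinate axis, so the separation holds automatically. Choose an integer $J\to\infty$ with $J\Delta\sqrt L\to0$. Let $G$ be uniform on $\{\Delta,\dots,J\Delta\}$, and let $b$ be a multiple of $\Delta$ with $3\sqrt L\le1/b\le6\sqrt L$.

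Fix a real Schwartz function $\chi$ such that $\int\chi(y)e^{\mathrm ity}dy$ equals one for $|t|\le1$ and zero for $|t|\ge2$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\chi(j-y)e^{\mathrm itj}=e^{\mathrm ity}\qquad(|t|\le1).$$
Define the signed measure
$$\ell=\sum_j\ell_j\delta_{jb},\qquad \ell_j=\int\chi(j-x/b)\,dG(x)-\chi(j).$$
Its Fourier transform equals that of $G-\delta_0$ on $|t|\le1/b$. In particular, its total mass is zero. Moreover, $\sum(1+|j|)|\ell_j|=O(J\Delta/b)=o(1)$.

Take $G_0\propto\delta_0+\ell^+$ and $G_1\propto G+\ell^-$. The two normalizing constants are equal. We have $G_0\{0\}\to1$, while the largest atom of $G_1$ tends to zero. Hence $E_0\bar A\to1$ and $E_1\bar A\to0$.

In the first coordinate, the Fourier transform of $f_0-f_1$ vanishes on $|t|\le3\sqrt L$. Elsewhere, it and its derivative are $O((1+|t|)e^{-t^2/2})$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
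$$\|f_0-f_1\|_1^2\le\pi\int(1+x^2)(f_0-f_1)^2\,dx\le C\int_{|t|>3\sqrt L}(1+t^2)e^{-t^2}dt=O(N^{-8}).\qquad∎$$
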